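\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Sharp Restricted Isometry Threshold and the Optimal Distortion Bound of Structured Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case reconstruction distortion of the structured matching pursuit (SMP) algorithm of Zhu \emph{et al.} for dynamic channels with at most $K$ taps per time slot.
The original distortion bound grows like $\sqrt K$, and its derivation needs a restricted isometry constant $\delta_{2K+1}$ of order $1/\sqrt K$.
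For the same algorithm, we prove that if $\delta_{2K+1}\le\delta<(\sqrt5-1)/2\approx0.618$, then the distortion is at most $C(\delta)$ times the noise norm, where $C(\delta)$ is explicit and independent of $K$.
Neither the threshold nor the coefficient can be improved uniformly in $K$.
Specifically, $C(\delta)$ is optimal for every such $\delta$, and above the threshold SMP can fail on a static channel without noise.
The best earlier condition known to us for the tracking iteration of SMP is $\delta_{2K+1}\le0.35$, stated for noiseless signals with gains $\pm1$.
We also show that $O(K)$ iterations reach the noise level, and that SMP returns the oracle least squares estimate when the taps are sufficiently strong.
\end{abstract}

\section{Introduction}
A broadband receiver has to estimate a channel that contains few significant taps and changes from one time slot to the next.
Greedy compressive sensing algorithms are attractive for this task because each iteration needs only correlations and a small least squares (LS) fit.
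Their reliability is usually described by two numbers: the largest tolerable constant in the restricted isometry property (RIP), and the factor by which noise is amplified.

Zhu, Dai, Gui, Dai, Wang and Adachi \cite{SMP} introduced structured matching pursuit (SMP) for such channels.
SMP first selects $K$ taps jointly over all slots, and then refines this set in each slot by exchanging one tap at a time.
Following the analysis of subspace pursuit (SP) \cite{SP}, the main result of \cite{SMP} bounds the distortion by
\begin{equation}\label{old}
\|\hat{\mb h}-\mb h\|\le\frac{2+\sqrt K+\delta_{2K+1}+\delta_{2K+1}^2}{\delta_{2K+1}(1-\delta_{2K+1})}\|\mb n\|,
\end{equation}
where $\mb h$ is the channel, $\hat{\mb h}$ its estimate and $\mb n$ the noise.
No range of $\delta_{2K+1}$ is stated there.
However, the factor obtained by chaining its per-iteration inequalities is at least $2\sqrt K\delta_{2K+1}$, so they can give a contraction only if $\delta_{2K+1}<1/(2\sqrt K)$.

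The closest other work is that of Jain, Tewari and Dhillon \cite{OMPR}.
Their two-stage hard thresholding with replacement size one is the tracking iteration of SMP, and \cite[Theorem 8]{OMPR} gives noiseless recovery of signals with gains $\pm1$ when $\delta_{2K+1}\le0.35$.
For orthogonal matching pursuit (OMP) with replacement, a different exchange rule, they require $\delta_{2K}<0.499$ and $\delta_2<0.002$.
Leibovitz and Giryes \cite{OLSR} avoid the condition on $\delta_2$ for an LS-based exchange rule, at the price of a slightly stricter RIP bound.
Axiotis and Sviridenko \cite{AS} treat general convex losses under $\delta_{2K}<1/3$.
Among methods that change many taps at once, $\delta_{3K}<0.4859$ suffices for SP \cite{Song}, and $\delta_{3K}<(\sqrt5-1)/2$ suffices for iterative hard thresholding \cite{ZL}.
Convex $l_1$ minimization has the sharp threshold $\delta_{2K}<1/\sqrt2$ \cite{CZ}.
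We are not aware of a sharp threshold or an optimal noise coefficient for the SMP iteration.

In this paper, we obtain both. Put $\delta_*=(\sqrt5-1)/2$, and for $0<\delta<\delta_*$ define $C(\delta)>0$ by
\begin{equation}\label{C}
C(\delta)^2=\min_{1<\mu<\sqrt{(1-\delta^2)(2-\delta^2)}}\;
\frac{\mu^2-1+\delta^2}{(\mu-1)\bigl(3-2\delta^2-\sqrt{1+4\mu^2}\bigr)}.
\end{equation}
In the model of \cite{SMP}, Theorem \ref{main} shows that
\[
\delta_{2K+1}\le\delta<\delta_*\quad\Longrightarrow\quad\|\hat{\mb h}-\mb h\|\le C(\delta)\|\mb n\|.
\]
Theorem \ref{exact} extends noiseless recovery to $\delta_{2K+1}=\delta_*$, and gives the condition $\delta_{2K+1}\le1/2$ when the columns are not normalized.
Theorem \ref{sharp} shows that $\delta_*$ and $C(\delta)$ are the best constants valid for all $K$.
Its examples apply to the complete algorithm, including the joint initialization.

Section II fixes the model and Section III recalls the algorithm.
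The proofs are in Section IV.
Section V evaluates the bounds, and Section VI concludes.

\emph{Notation}:
Bold letters are vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm.
We write $\ip{\mb a}{\mb b}=\mathrm{Re}(\mb a^H\mb b)$, also for scalars.
A set used as a subscript selects entries of a vector or columns of a matrix.
The pseudoinverse is $(\cdot)^\dagger$, and $\mb P_S=\bPhi_S\bPhi_S^\dagger$.
The indicator vector of $A$ is $\mb 1_A$.

\section{System Model}
As in \cite{SMP}, the receiver observes
\begin{equation}
\mb y^{(t)}=\bPhi\mb h^{(t)}+\mb n^{(t)},\qquad t=1,\dots,\tau,
\end{equation}
where $\bPhi=[\bphi_1,\dots,\bphi_N]\in\mathbb C^{M\times N}$ and $K<M<N$.
The columns satisfy $\|\bphi_i\|=1$, an assumption of \cite{SMP} that we keep except in Theorem \ref{exact}.
The path delay set $\Gamma^{(t)}=\mathrm{supp}(\mb h^{(t)})$ has at most $K$ elements.
The common taps are those in $\bigcap_t\Gamma^{(t)}$, and the others are dynamic.

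Our upper bounds hold for any number of common taps.
The noise is an arbitrary vector unless it is declared Gaussian.
The index $t$ is dropped when a single slot is considered.

\section{The SMP Algorithm}
The LS fit on a set $S$ is the vector that equals $\bPhi_S^\dagger\mb y$ on $S$ and vanishes elsewhere.
Algorithm \ref{alg} restates SMP in these terms.
Steps 1--4 detect the common taps, and steps 5--14 track the dynamic taps.

\begin{algorithm}[htb]
\caption{SMP \cite{SMP}}\label{alg}
\begin{algorithmic}[1]
\STATE $\hat\Gamma_0=\varnothing$.
\FOR{$k=1$ to $K$}
\STATE Add to $\hat\Gamma_0$ an index $i\notin\hat\Gamma_0$ maximizing $\sum_t|\bphi_i^H(\mb I-\mb P_{\hat\Gamma_0})\mb y^{(t)}|$.
\ENDFOR
\FOR{each time slot}
\STATE $S^+=\hat\Gamma_0$.
\REPEAT
\STATE $S=S^+$. Let $\mb x$ be the LS fit on $S$, and $\mb r=\mb y-\bPhi\mb x$.
\STATE Choose $j\notin S$ maximizing $|\bphi_j^H\mb r|$. Let $\mb u$ be the LS fit on $U=S\cup\{j\}$.
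\STATE Obtain $S^+$ by deleting from $U$ an index with smallest $|u_i|$.
\STATE $\mb r^+=(\mb I-\mb P_{S^+})\mb y$.
\UNTIL{$\|\mb r^+\|\ge\|\mb r\|$}
\STATE Output $\hat{\mb h}=\mb x$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Correlations are compared in modulus, and ties are broken arbitrarily.
Requiring a new index to lie outside the current set matters only when all correlations vanish.
Tracking always terminates, because the residual strictly decreases until the last iteration and there are finitely many supports.

\section{Performance Analysis}
We first show that the detection stage can return a wrong set even for a static channel.
We then bound the distortion of the tracking stage from an arbitrary initial set, and use the first result to prove that this bound is optimal.

The restricted isometry constant $\delta_s$ is the least $\delta\ge0$ such that
$(1-\delta)\|\mb a\|^2\le\|\bPhi\mb a\|^2\le(1+\delta)\|\mb a\|^2$
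for all $\mb a$ with at most $s$ nonzero entries. Equivalently,
\begin{equation}\label{rip}
\delta_s=\max_{|W|\le s}\|\bPhi_W^H\bPhi_W-\mb I\|.
\end{equation}

\subsection{Common Channel Taps Detection}\label{detect}
A false column aligned with many equal gains is a familiar way to mislead OMP, see e.g.\ \cite{MoShen}.
We use this device at several scales to plant many false taps at an arbitrarily small cost in the RIP constant.

Fix $0<\delta<1$ and a real symmetric $2\times2$ matrix $\mb Q$ with $\|\mb Q-\mb I\|<\delta$.
Let $A$ and $B=\{1,\dots,m\}$ be disjoint sets of size $m\ge2$.
Define a symmetric matrix $\mb G_0$ on $A\cup B$ with unit diagonal.
Its other entries are $(Q_{11}-1)/(m-1)$ within $A$, $(Q_{22}-1)/(m-1)$ within $B$, and $Q_{12}/m$ between the two sets.
With $\mb J=m^{-1/2}[\mb 1_A,\mb 1_B]$, we have
\begin{equation}\label{lift}
\mb J^T\mb J=\mb I,\qquad \mb G_0\mb J=\mb J\mb Q.
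\end{equation}
The remaining eigenvalues of $\mb G_0$ are $1-(Q_{ii}-1)/(m-1)$, $i=1,2$, so $\|\mb G_0-\mb I\|<\delta$.
Let $\bpsi_i$ be the columns of $\bPsi=\mb G_0^{1/2}$.
They are unit vectors whose inner products are at most $1/(m-1)$ in modulus.
Hence, for $I\subseteq B$ and $i\notin I$,
\begin{equation}\label{small}
\|\bPsi_I^\dagger\bpsi_i\|=O(m^{-1/2}),\qquad\|\bPsi_I\bPsi_I^\dagger\bpsi_i\|=O(m^{-1/2}),
\end{equation}
with constants depending only on $\delta$.

For $K\ge6m$, take a further set $D$ of size $K-m$.
Partition it into $D_1,\dots,D_m$ with sizes $d_b\ge\lfloor K/m\rfloor-1\ge5$.
Let $\mb f_i$, $i\in D$, be orthonormal vectors orthogonal to all columns of $\bPsi$, and write $\mb f(E)=\sum_{i\in E}\mb f_i$.
With $c_b=\sqrt{1-4/d_b}$, define the unit columns
\begin{equation}
\bphi_a=\bpsi_a\ \ (a\in A),\qquad
\bphi_b=c_b\bpsi_b+\frac2{d_b}\mb f(D_b)\ \ (b\in B),\qquad
\bphi_i=\mb f_i\ \ (i\in D).
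\end{equation}
For fixed $m$, $\sum_b\|\bphi_b-\bpsi_b\|^2\to0$ as $K\to\infty$.
Thus the Gram matrix of these columns is within $\delta$ of $\mb I$ for all large $K$.
To obtain $N>M$, append in an orthogonal space of dimension $M'\ge2K/\delta$ the $M'+1$ unit vertices of a regular simplex.
Their inner products are $-1/M'$, so the full matrix has $\delta_{2K+1}\le\delta$.
The appended columns are orthogonal to every residual below.

\begin{lemma}\label{steer}
Let $m$ be sufficiently large in terms of $\delta$, let $K\ge6m$, and fix $\mb y_0$ in the range of $\bPsi$.
Suppose that every slot has the measurement
\begin{equation}\label{ybad}
\mb y=\mb y_0+\sum_{b=1}^m\Lambda^{m+1-b}\mb f(D_b).
\end{equation}
For all sufficiently large $\Lambda$, the detection stage returns $\hat\Gamma_0=B\cup D$, however ties are broken.
\end{lemma}
\begin{proof}
Suppose that the selected indices are $1,\dots,b-1$ and those of $D_1,\dots,D_{b-1}$.
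Their columns span the same space as $\bpsi_1,\dots,\bpsi_{b-1}$ and the corresponding $\mb f_i$.
For this set or any superset, the residual of $\mb y/\Lambda^{m+1-b}$ tends to the residual of $\mb f(D_b)$ as $\Lambda\to\infty$.
There are finitely many sets, so it suffices to verify strict comparisons for these limiting residuals.

The vector $\mb f(D_b)$ has correlation $2$ with $\bphi_b$, correlation $1$ with the columns in $D_b$, and correlation $0$ with all others.
Therefore $b$ is selected next.

Now suppose that $b$ and $D_b\setminus E$ have also been selected, where $\varnothing\ne E\subseteq D_b$.
Let $\mb w$ be the component of $\bpsi_b$ orthogonal to $\bpsi_1,\dots,\bpsi_{b-1}$.
The limiting residual is the component of $\mb f(E)$ orthogonal to $c_b\mb w+2\mb f(E)/d_b$.
It is a positive multiple of
\[
c_b\|\mb w\|^2\,\mb f(E)-\frac{2|E|}{d_b}\,\mb w.
\]
By (\ref{small}), this vector has correlation $c_b\|\mb w\|^2\ge(1-O(1/m))/\sqrt5$ with each column in $E$.
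Its correlation with an unselected column $i\in A\cup B$ has modulus at most $2|\bpsi_i^T\mb w|=O(1/m)$, and all other correlations vanish.
So the next index lies in $E$, and $D_b$ is exhausted before any other index is chosen.
Induction on $b$ accounts for all $K$ selections.
\end{proof}

\subsection{Dynamic Channel Taps Tracking}
As in \cite{OMPR,OLSR,AS}, we compare the residual energy gained by an insertion with the energy lost by a deletion.
To avoid losing constants, we treat the error, the noise and the LS update in a single quadratic inequality.

Fix $0<\delta<\delta_*$ and put $p=1-\delta^2$.
For $\mu>1$, define $\nu>0$, $\kappa$, $\epsilon$ and $\lambda$ by
\begin{equation}\label{par}
\nu(1+\nu)=\mu^2,\qquad\kappa=p-\nu,\qquad\epsilon=\mu^2-p=\nu^2-\kappa>0,\qquad\lambda=\frac{\epsilon}{2(\mu-1)}.
\end{equation}
The interval in (\ref{C}) corresponds to $\delta_*<\nu<p$.
It is nonempty because $p>1-\delta_*^2=\delta_*$.
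The function minimized is $\lambda/\kappa$, which tends to infinity at both ends.
From now on $\mu$ is a minimizer, so that $C(\delta)^2=\lambda/\kappa$.
Differentiation in $\mu$ gives $\lambda'=(\mu-\lambda)/(\mu-1)$ and $\kappa'=-2\mu/(1+2\nu)$.
The stationarity condition $\lambda'\kappa=\lambda\kappa'$ therefore reads
\begin{equation}\label{stat}
\lambda-\mu=\frac{\mu\epsilon}{\kappa(1+2\nu)},
\qquad\text{or equivalently}\qquad
\lambda=\frac{\mu\nu(\nu+2\kappa)}{\kappa(1+2\nu)}.
\end{equation}
In particular $\lambda>\mu>1$.

We need two tools. The first is a consequence of the RIP.

\begin{lemma}\label{quad}
Let $\mb G=\bPhi_W^H\bPhi_W$ satisfy $\|\mb G-\mb I\|\le\delta$.
For any vectors $\mb e,\mb n$, and $\mb g=\mb G\mb e+\bPhi_W^H\mb n$,
\begin{equation}
\lambda\|\mb n\|^2\ge p\|\mb e\|^2-2\mu\ip{\mb e}{\mb g}+\|\mb g\|^2.
\end{equation}
\end{lemma}
\begin{proof}
The block matrix $\mb T=[\epsilon^{-1/2}(\mb G-\mu\mb I),\ \lambda^{-1/2}\bPhi_W^H]$ satisfies
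\begin{equation}\label{TT}
\mb T\mb T^H=\frac{(\mb G-\mu\mb I)^2}{\epsilon}+\frac{\mb G}{\lambda}
=\mb I+\frac{(\mb G-\mb I)^2-\delta^2\mb I}{\epsilon}\preceq\mb I.
\end{equation}
Applying $\mb T$ to the vector with blocks $\sqrt\epsilon\,\mb e$ and $\sqrt\lambda\,\mb n$ gives
$\|\mb g-\mu\mb e\|^2\le\epsilon\|\mb e\|^2+\lambda\|\mb n\|^2$.
Expanding the left side proves the claim.
\end{proof}

The second tool concerns only scalars. Put
\begin{equation}\label{par2}
\theta=\frac\nu p,\qquad\chi=\frac\nu\mu,\qquad\omega=\frac{\theta}{1-\chi\nu/\lambda},
\qquad\text{so that}\qquad\chi(1+\nu)=\mu,\quad\chi^2(1+\nu)=\nu,
\end{equation}
and define
\begin{align*}
X&=\nu-2\theta(1-\theta)+2\mu(1-\theta)(\omega-1)-\chi^2\nu^2\omega^2/\lambda,\\
Y&=\theta(1-\theta)+\chi^2\omega^2-\nu.
\end{align*}

\begin{lemma}\label{scalar}
We have $1\le\omega\le1+\nu$, $X\ge0$ and $X+Y\ge0$.
\end{lemma}
\begin{proof}
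By (\ref{stat}), $1-\chi\nu/\lambda=(p+\nu^2)/((1+\nu)(\nu+2\kappa))$. Hence
\[
\omega=\frac{\nu(1+\nu)(\nu+2\kappa)}{p(p+\nu^2)}=1+\frac{\kappa\epsilon}{p(p+\nu^2)}.
\]
Note that $1/2<\nu<\theta<1$, that $\kappa/p=1-\theta<1-\nu$, and that $0<\epsilon,\kappa<\nu^2$.
Thus $0\le\omega-1\le1-\nu\le\nu$.
Also $p+\nu^2=\kappa+\nu+\nu^2\ge3\kappa$ and $(1-\nu)(1+2\nu)\le1$, so
\[
\omega^2-1\le3(\omega-1)\le\frac{(1-\nu)\epsilon}{\kappa}\le\frac{\epsilon}{\kappa(1+2\nu)}\le\lambda-1.
\]
Using $1\le\omega^2\le\lambda$ and $\theta(1-\theta)\le\nu(1-\nu)$, we conclude that
\[
X\ge\nu-2\nu(1-\nu)-\chi^2\nu^2=\chi^2(\mu^2-1)\ge0,
\qquad
X+Y\ge\chi^2(1-\nu^2)-\nu(1-\nu)=0.\qedhere
\]
\end{proof}

Now consider one tracking iteration from any set $S$ of size $K$, in the notation of Algorithm \ref{alg}.
Let $W=U\cup\Gamma$, so that $|W|\le2K+1$.
Regard all coefficient vectors as indexed by $W$, and put
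\[
\mb G=\bPhi_W^H\bPhi_W,\quad\mb e=\mb h-\mb x,\quad\mb v=\mb u-\mb x,\quad\mb z=\mb h-\mb u,\quad
\mb g=\bPhi_W^H\mb r,\quad\mb q=\mb G\mb v.
\]
Let $\gamma=|g_j|=\max_i|g_i|$ and $\Delta=\|\bPhi_W\mb v\|^2$.
The normal equations on $S$ and $U$, together with $v_j=u_j$, give
\begin{equation}\label{normal}
\mb g_S=\mb q_S=\mb 0,\qquad q_j=g_j,\qquad
\Delta=\ip{\mb v}{\mb q}=\ip{\mb v}{\mb g}=\ip{u_j}{g_j}.
\end{equation}
The insertion reduces the residual energy by $\Delta$.
Setting the smallest entry of $\mb u_U$ to zero gives a feasible fit on $S^+$, and $\mb y-\bPhi_W\mb u$ is orthogonal to the columns in $U$.
Consequently, if all columns satisfy $\|\bphi_i\|^2\le\beta$, then
\begin{equation}\label{prune}
\|\mb r\|^2-\|\mb r^+\|^2\ge\Delta-\beta\min_{i\in U}|u_i|^2,
\qquad\gamma^2=|\bphi_j^H\bPhi_W\mb v|^2\le\beta\Delta.
\end{equation}
In our model $\beta=1$.
The next lemma bounds the current distortion by the noise and the progress of the iteration.

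\begin{lemma}\label{step}
If $\delta_{2K+1}\le\delta<\delta_*$, then every tracking iteration satisfies
\begin{equation}\label{master}
\|\mb h-\mb x\|^2\le C(\delta)^2\|\mb P_W\mb n\|^2+\frac\nu\kappa\bigl(|\Gamma\setminus U|+1\bigr)\bigl(\|\mb r\|^2-\|\mb r^+\|^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Put $\tilde{\mb n}=\mb P_W\mb n$ and $\eta=\omega-\theta=\chi\nu\omega/\lambda$.
Then $\mb g=\mb G\mb e+\bPhi_W^H\tilde{\mb n}$, and so $\ip{\tilde{\mb n}}{\bPhi_W\mb v}=\Delta-\ip{\mb e}{\mb q}$.
Apply Lemma \ref{quad} with $(\mb e,\mb n,\mb g)$ replaced by
\[
(\mb e-\theta\mb v,\ \ \tilde{\mb n}-\eta\bPhi_W\mb v,\ \ \mb g-\omega\mb q).
\]
Expanding with (\ref{normal}) and $\mu\omega-\lambda\eta=\chi\omega$ yields
\begin{equation}\label{expand}
\begin{split}
\lambda\|\tilde{\mb n}\|^2\ge{}&p\|\mb e-\theta\mb v\|^2-2\mu\ip{\mb e}{\mb g}+2\chi\omega\ip{\mb e}{\mb q}+\|\mb g-\omega\mb q\|^2\\
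&+\bigl[2\chi\nu\omega-\lambda\eta^2-2\mu\theta(\omega-1)\bigr]\Delta.
\end{split}
\end{equation}
Squaring $\|\mb q-\mb v\|\le\delta\|\mb v\|$ gives $p\|\mb v\|^2\le2\Delta-\|\mb q\|^2\le2\Delta-\gamma^2$.
Since $\mb e-\theta\mb v=(1-\theta)\mb e+\theta\mb z$, it follows that
\begin{equation}\label{convex}
\begin{split}
p\|\mb e-\theta\mb v\|^2&=\kappa\|\mb e\|^2+\nu\|\mb z\|^2-p\theta(1-\theta)\|\mb v\|^2\\
&\ge\kappa\|\mb e\|^2+\nu\|\mb z\|^2-\theta(1-\theta)(2\Delta-\gamma^2).
\end{split}
\end{equation}
Combining (\ref{expand}) and (\ref{convex}), we get
\begin{equation}\label{sum}
\lambda\|\tilde{\mb n}\|^2-\kappa\|\mb e\|^2\ge\sum_{i\in W}F_i-\theta(1-\theta)(2\Delta-\gamma^2)+\bigl[2\chi\nu\omega-\lambda\eta^2-2\mu\theta(\omega-1)\bigr]\Delta,
\end{equation}
where $F_i=\nu|z_i|^2-2\mu\ip{e_i}{g_i}+2\chi\omega\ip{e_i}{q_i}+|g_i-\omega q_i|^2$.
We bound $F_i$ in three cases.

\emph{Case $i\in S$.}
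Here $F_i=\nu|z_i|^2\ge0$, which equals $\nu|u_i|^2$ if $i\notin\Gamma$.

\emph{Case $i\in\Gamma\setminus U$.}
Here $z_i=e_i$, and the identities in (\ref{par2}) give
\[
F_i=|g_i-\omega q_i-\chi e_i|^2+\nu|\chi e_i-g_i|^2-\nu|g_i|^2\ge-\nu\gamma^2\ge-\nu\Delta.
\]

\emph{Case $i=j$.}
Let $\rho=\mu-\chi\omega=\chi(1+\nu-\omega)$, which is nonnegative by Lemma \ref{scalar}. Then
\[
F_j=\nu|z_j|^2-2\rho\ip{e_j}{g_j}+(\omega-1)^2\gamma^2.
\]
If $j\in\Gamma$, use $\ip{e_j}{g_j}=\ip{z_j}{g_j}+\Delta$ and minimize over $z_j$ to obtain
\begin{equation}\label{Fj}
F_j\ge-2\rho\Delta+\bigl[(\omega-1)^2-\rho^2/\nu\bigr]\gamma^2=-2\rho\Delta+(\chi^2\omega^2-\nu)\gamma^2.
\end{equation}
If $j\notin\Gamma$, then $e_j=0$ and $F_j=\nu|u_j|^2+(\omega-1)^2\gamma^2$.
In that case (\ref{Fj}) holds with $\nu|u_j|^2$ added to its right side.

Put $\ell=|\Gamma\setminus U|+1$.
Insert the three cases into (\ref{sum}) and use $\chi\nu\omega-\rho=\mu(\omega-1)$. The result is
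\[
\lambda\|\tilde{\mb n}\|^2-\kappa\|\mb e\|^2\ge\nu\bigl(\|\mb u_{U\setminus\Gamma}\|^2-\ell\Delta\bigr)+X\Delta+Y\gamma^2.
\]
By Lemma \ref{scalar} and (\ref{prune}), $X\Delta+Y\gamma^2=X(\Delta-\gamma^2)+(X+Y)\gamma^2\ge0$.
Moreover $|U\setminus\Gamma|=K-|\Gamma|+\ell\ge\ell$, so (\ref{prune}) gives
\[
\|\mb u_{U\setminus\Gamma}\|^2-\ell\Delta\ge\ell\Bigl(\min_{i\in U}|u_i|^2-\Delta\Bigr)\ge-\ell\bigl(\|\mb r\|^2-\|\mb r^+\|^2\bigr).
\]
Dividing by $\kappa$ proves (\ref{master}).
\end{proof}

At termination, the last term of (\ref{master}) is nonpositive. This proves the main result.

\begin{theorem}\label{main}
Let $0<\delta<(\sqrt5-1)/2$ and $\delta_{2K+1}\le\delta$.
For all channels with at most $K$ taps per slot and all noise vectors, the output of SMP satisfies
\begin{equation}
\|\hat{\mb h}^{(t)}-\mb h^{(t)}\|\le C(\delta)\max_{|W|\le2K+1}\|\mb P_W\mb n^{(t)}\|\le C(\delta)\|\mb n^{(t)}\|,\qquad t=1,\dots,\tau.
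\end{equation}
The same holds if $\hat\Gamma_0$ is replaced by any set of size $K$.
\end{theorem}

Thus the guarantee does not rely on correct detection of the common taps.
Without noise, a shorter argument also covers the endpoint $\delta_*$, unnormalized columns, and the benefit of overestimating the sparsity.

\begin{theorem}\label{exact}
Let $\mb n=\mb 0$, $1\le K_0=|\Gamma|\le K$, and $\|\bphi_i\|^2\le\beta$ for all $i$.
If $\delta_{K+K_0+1}\le\delta$ for some $\delta\in(0,1)$ with
\begin{equation}\label{cond}
\frac{\beta\delta}{1-\delta^2}\le\sqrt{K/K_0},
\end{equation}
then tracking returns $\hat{\mb h}=\mb h$ from every initial set of size $K$.
In particular, $\delta_{2K+1}\le\delta_*$ suffices for unit columns, and $\delta_{2K+1}\le1/2$ suffices for arbitrary columns.
\end{theorem}
\begin{proof}
Keep the notation of (\ref{normal}), with $p=1-\delta^2$, and suppose $\mb x\ne\mb h$.
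Now $|W|\le K+K_0+1$ and $\mb g=\mb G\mb e\ne\mb 0$, so $\gamma>0$ and $\Delta>0$.
The vector $\mb g'=\mb G\mb z=\mb g-\mb q$ vanishes on $U$, and $\ip{\mb z}{\mb g'}=\ip{\mb e}{\mb g}-\Delta=\ip{\mb z}{\mb g}$.
By (\ref{rip}),
\[
0\ge\|\mb g'-\mb z\|^2-\delta^2\|\mb z\|^2
=\sum_{i\in W}\Bigl(|g_i'-pz_i|^2+\delta^2\bigl(p|z_i|^2-2\ip{z_i}{g_i}\bigr)\Bigr).
\]
A term with $i\in S$ equals $p|z_i|^2$.
A term with $i\in\Gamma\setminus U$ is at least $-\delta^2\gamma^2/p$.
The term $i=j$ equals $p|z_j|^2-2\delta^2\ip{z_j}{g_j}$.
It is at least $-\delta^4\gamma^2/p>-\delta^2\gamma^2/p$ if $j\in\Gamma$, and equals $p|u_j|^2+2\delta^2\Delta>0$ otherwise.
Therefore
\[
\|\mb u_{S\setminus\Gamma}\|^2\le\|\mb z_S\|^2<\frac{\delta^2\gamma^2}{p^2}|\Gamma\setminus S|
\le\frac{\gamma^2}{\beta^2}\,\frac K{K_0}|\Gamma\setminus S|\le\frac\Delta\beta|S\setminus\Gamma|,
\]
where the last step uses $|S\setminus\Gamma|=K-K_0+|\Gamma\setminus S|$ and $|\Gamma\setminus S|\le K_0$.
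So $\beta|u_i|^2<\Delta$ for some $i\in S$, and by (\ref{prune}) the algorithm does not stop.
For the two special cases, take $(\beta,\delta)=(1,\delta_*)$ and $(\beta,\delta)=(3/2,1/2)$.
\end{proof}

\subsection{Optimality of the Bounds}
Call an instance \emph{static} if the channel has exactly $K$ taps and both the channel and the noise are the same in all slots.
The construction of Section \ref{detect} turns a two-dimensional configuration into a static instance on which SMP stops at a wrong set.

\begin{lemma}\label{stall}
Let $\mb Q$ be a real symmetric $2\times2$ matrix with $\|\mb Q-\mb I\|<\delta<1$.
Let $\mb e_0=(s_1,-s_2)^T$ and $\mb g_0=(\gamma_0,0)^T$, where $s_1>0$ and $s_2>\gamma_0>0$.
For every $\tau$ and all sufficiently large $K$, there is a real static instance with $\delta_{2K+1}\le\delta$ on which, however ties are broken,
\begin{equation}\label{badsize}
\|\hat{\mb h}-\mb h\|\ge\|\mb e_0\|,\qquad\|\mb n\|=\|\mb Q^{-1/2}(\mb g_0-\mb Q\mb e_0)\|.
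\end{equation}
\end{lemma}
\begin{proof}
Use the matrix of Section \ref{detect}, choosing first $m$, then $K$, then $\Lambda$ large.
Let $\mb h$ equal $s_1/\sqrt m$ on $A$, $\Lambda^{m+1-b}$ on $D_b$, and zero elsewhere.
Put $\mb n=\bPsi\mb J(\mb Q^{-1}\mb g_0-\mb e_0)$, which has the stated norm by (\ref{lift}).
The measurement has the form (\ref{ybad}) with
\[
\mb y_0=\frac{s_2}{\sqrt m}\sum_{b\in B}\bpsi_b+\mb r,\qquad\mb r=\bPsi\mb J\mb Q^{-1}\mb g_0,\qquad\bPsi^T\mb r=\mb J\mb g_0.
\]
By Lemma \ref{steer}, tracking starts at $S=B\cup D$.
Its residual is $\mb r$, whose correlations are $\gamma_0/\sqrt m$ on $A$ and zero elsewhere.
Hence $j\in A$, and the LS fit on $U$ is given by
\[
u_j=\frac{\gamma_0/\sqrt m}{1-\|\bPsi_B\bPsi_B^\dagger\bpsi_j\|^2},\qquad
c_bu_b=\frac{s_2}{\sqrt m}-u_j(\bPsi_B^\dagger\bpsi_j)_b,\qquad
u_i=\Lambda^{m+1-b}-\frac{2u_b}{d_b}\quad(i\in D_b).
\]
By (\ref{small}), $\sqrt m\,u_j\to\gamma_0$ and $\sqrt m\,c_bu_b\to s_2$ as $m\to\infty$, uniformly in $j$, $b$ and $K$.
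Since $c_b\le1$ and $s_2>\gamma_0$, the entry $u_j$ is the unique smallest one in modulus when $m$ and $\Lambda$ are large.
So $S^+=S$ and SMP stops.
Its output vanishes on $A$ and equals $s_2/(c_b\sqrt m)$ at $b\in B$.
The squared distortion is therefore at least $s_1^2+s_2^2$.
\end{proof}

\begin{theorem}\label{sharp}
Fix $\tau\ge1$.
\begin{enumerate}
\item[(a)] If $0<\delta<\delta_*$ and $C'<C(\delta)$, then for all sufficiently large $K$ there is a static instance with $\delta_{2K+1}\le\delta$ and $\|\hat{\mb h}-\mb h\|>C'\|\mb n\|$.
\item[(b)] If $\delta_*<\delta<1$, then for all sufficiently large $K$ there is a static instance with $\delta_{2K+1}\le\delta$, $\mb n=\mb 0$ and $\hat{\mb h}\ne\mb h$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $\mb e_0=(\mu,-\nu)^T$, $\mb g_0=(\nu,0)^T$ and $\bzeta=\mb g_0-\mu\mb e_0=\nu(-\nu,\mu)^T$. Then
\[
\|\mb e_0\|^2=\nu(1+2\nu),\qquad\|\bzeta\|^2=\nu^2\|\mb e_0\|^2,\qquad\ip{\mb e_0}{\bzeta}=-2\mu\nu^2.
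\]
From (\ref{par}), $\delta^2-(\mu-1)^2=2(\mu-1)(\lambda-\mu)$. Hence
\[
\|\epsilon\mb e_0+(\mu-1)\bzeta\|^2-\delta^2\|\bzeta\|^2
=2(\mu-1)\Bigl[\epsilon\bigl(\lambda\|\mb e_0\|^2+\ip{\mb e_0}{\bzeta}\bigr)-(\lambda-\mu)\|\bzeta\|^2\Bigr].
\]
By (\ref{stat}), both terms in the square brackets equal $\epsilon\mu\nu^3/\kappa$, so this expression vanishes.
There is thus a reflection $\mb R$ of the plane with $\delta\mb R\bzeta=\epsilon\mb e_0+(\mu-1)\bzeta$.
The symmetric matrix $\mb Q=\mb I+\delta\mb R$ satisfies $(\mb Q-\mb I)^2=\delta^2\mb I$ and $(\mb Q-\mu\mb I)\bzeta=\epsilon\mb e_0$.
The identity in (\ref{TT}), with $\mb Q$ in place of $\mb G$ and applied to $\bzeta$, gives
\[
(\mb Q-\mu\mb I)\mb e_0+\mb Q\bzeta/\lambda=\bzeta.
\]
This says that $\mb g_0-\mb Q\mb e_0=\mb Q\bzeta/\lambda$.
Its inner product with $\bzeta$ is $\epsilon\|\mb e_0\|^2+\bzeta^T\mb Q\bzeta/\lambda=\nu^2\|\mb e_0\|^2$.
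Consequently
\[
\|\mb Q^{-1/2}(\mb g_0-\mb Q\mb e_0)\|^2=\frac{\bzeta^T\mb Q\bzeta}{\lambda^2}=\frac\kappa\lambda\|\mb e_0\|^2=\frac{\|\mb e_0\|^2}{C(\delta)^2}.
\]
For $0<\xi<1$, Lemma \ref{stall} applies to $\mb I+\xi\delta\mb R$, $\mb e_0$ and $\xi\mb g_0$.
As $\xi\to1$, the noise norm in (\ref{badsize}) tends to $\|\mb e_0\|/C(\delta)$.
Taking $\xi$ close to $1$ proves (a).

(b) Choose $\delta'\in(\delta_*,\delta)$ and take
\[
\mb Q=\begin{pmatrix}1&\delta'\\\delta'&1\end{pmatrix},\qquad\mb e_0=(1,-\delta')^T,\qquad\mb g_0=\mb Q\mb e_0=(1-\delta'^2,0)^T.
\]
Since $\delta'>1-\delta'^2>0$, Lemma \ref{stall} applies and gives $\mb n=\mb 0$.
\end{proof}

Theorems \ref{exact} and \ref{sharp} show that the condition $\delta_{2K+1}\le\delta$ guarantees noiseless recovery by SMP for all $K$ if and only if $\delta\le\delta_*$.
In particular, (\ref{old}) is false without a restriction on $\delta_{2K+1}$.

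\subsection{Complexity and Gaussian Noise}
Lemma \ref{step} is valid for every decomposition $\mb y=\bPhi\mb h+\mb n$ in which $\mb h$ has at most $K$ taps.
We use this freedom twice.
In both corollaries, the hypothesis of Theorem \ref{main} is assumed and $C=C(\delta)$.
Note that $C^2=\lambda/\kappa\ge\max\{1,\nu/\kappa\}$.

The first use treats weak taps as noise.
Related arguments give iteration counts linear in $K$ for OMP \cite{Zhang} and hard thresholding pursuit \cite{BFH}.
The numerical factors here are not optimized.

\begin{corollary}
In each slot, after at most $\lceil144C^4\rceil K$ exchanges, the current estimate and all later ones satisfy $\|\mb x-\mb h\|\le9C\|\mb n\|$.
Without noise, recovery is exact within this number of exchanges.
\end{corollary}
\begin{proof}
Let $a_1\le\dots\le a_{K_0}$ be the moduli of the nonzero gains, and put $L_k=18C^2(\|\mb n\|^2+2\sum_{i\le k}a_i^2)$.
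Initially $\|\mb r\|^2\le\|\mb y\|^2\le L_{K_0}$.
Suppose $\|\mb r\|^2>L_{k-1}$ for some $1\le k\le K_0$.
Delete the $k-1$ weakest taps of $\mb h$ to obtain $\mb h'$, and put $\mb n'=\mb y-\bPhi\mb h'$.
By the RIP, $\|\mb n'\|^2\le2\|\mb n\|^2+4\sum_{i<k}a_i^2$, so $\|\mb r\|>3C\|\mb n'\|$.
Hence $S$ misses $m\ge1$ taps of $\mb h'$, since otherwise $\|\mb r\|\le\|\mb n'\|$.
Also $\|\mb r\|\le\sqrt2\|\mb h'-\mb x\|+\|\mb n'\|$ gives $\|\mb h'-\mb x\|^2\ge2C^2\|\mb n'\|^2$. Thus
\[
\|\mb h'-\mb x\|^2-C^2\|\mb n'\|^2\ge\tfrac12\|\mb h'-\mb x\|^2\ge\tfrac12ma_k^2.
\]
Lemma \ref{step} for $(\mb h',\mb n')$, with $m+1\le2m$, now yields $\|\mb r\|^2-\|\mb r^+\|^2\ge a_k^2/(4C^2)$.
As $L_k-L_{k-1}=36C^2a_k^2$, at most $\lceil144C^4\rceil$ iterations start with $\|\mb r\|^2\in(L_{k-1},L_k]$, and none of them is the last.
Once $\|\mb r\|^2\le L_0$, we have $\|\mb x-\mb h\|\le(\sqrt{18}C+1)\|\mb n\|/\sqrt{1-\delta}\le9C\|\mb n\|$.
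\end{proof}

The second use compares SMP with the oracle-LS estimate $\mb h^\circ$, that is, the LS fit on $\Gamma$.
This is the benchmark in the simulations of \cite{SMP}.
Support recovery for other exchange rules is studied in \cite{PHT}.

\begin{corollary}
Let $\mb h$ be fixed with $|\Gamma|=K$, let $\mb n\sim\mathcal{CN}(\mb 0,\sigma^2\mb I)$, and let $0<\alpha<1$.
Put $b=\sigma\sqrt{\ln(N/\alpha)/(1-\delta)}$.
If $\min_{i\in\Gamma}|h_i|>(1+\sqrt2C)b$, then $\hat{\mb h}=\mb h^\circ$ with probability at least $1-\alpha$.
\end{corollary}
\begin{proof}
Put $\mb n^\circ=\mb y-\bPhi\mb h^\circ=(\mb I-\mb P_\Gamma)\mb n$.
The $N$ variables $h_i^\circ-h_i$ for $i\in\Gamma$ and $\bphi_i^H\mb n^\circ/\sqrt{1-\delta}$ for $i\notin\Gamma$ are centered circular Gaussian, with variance at most $\sigma^2/(1-\delta)$.
By a union bound, all have modulus at most $b$ with probability at least $1-\alpha$.
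On this event, suppose that the final set $S$ misses $m\ge1$ taps.
Then $\|\mb h^\circ-\mb x\|^2>2C^2mb^2$.
On the other hand, $\bPhi_\Gamma^H\mb n^\circ=\mb 0$ and $|W\setminus\Gamma|\le m+1\le2m$, so
$\|\mb P_W\mb n^\circ\|^2\le\|\bPhi_W^H\mb n^\circ\|^2/(1-\delta)\le2mb^2$.
This contradicts Lemma \ref{step} for $(\mb h^\circ,\mb n^\circ)$ at termination.
\end{proof}

\section{Numerical Results}
Table \ref{tab} lists rounded values of (\ref{C}).
Any admissible $\mu$ gives an upper bound on $C(\delta)$, so the listed bounds can be checked by substitution.

\begin{table}[htb]
\centering
\caption{The optimal distortion coefficient}\label{tab}
\begin{tabular}{lcccccc}
\toprule
$\delta$&0.1&0.2&0.3&0.4&0.5&0.6\\
\midrule
near-optimal $\mu$&1.037&1.065&1.080&1.079&1.058&1.012\\
$C(\delta)$&1.85&2.17&2.70&3.69&6.32&37.8\\
\bottomrule
\end{tabular}
\end{table}

The coefficient in (\ref{old}) always exceeds $4(2+\sqrt K)\ge12$.
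In contrast, $C(\delta)$ is increasing and stays below $6.4$ for $\delta\le1/2$, which covers the whole range in which the derivation of (\ref{old}) can contract.
For $K=10$ and $\delta_{2K+1}=0.1$, the two coefficients are $58.6$ and $1.85$.

Since $\lambda>1$ and $\nu>\delta_*$, we have $C(\delta)^2\ge1/(\delta_*^2-\delta^2)$.
Thus $C(\delta)\to\infty$ as $\delta\to\delta_*$, and by Theorem \ref{sharp}(a) no coefficient independent of $K$ exists at the endpoint.
The same lower bound and the choice $\mu=1+\delta$ show that $C(\delta)\to(1+\sqrt5)/2$ as $\delta\to0$.
This limit is the known sharp constant of a single hard thresholding step \cite{ShenLi,ZL}, whereas (\ref{old}) diverges.

Conditions of order $2K$ can be compared with ours as follows.
For unit columns and $|W|=2K+1$, the matrix $\bPhi_W^H\bPhi_W-\mb I$ has zero diagonal.
Summing its quadratic form over all principal submatrices of size $2K$ gives $(2K-1)\delta_{2K+1}\le2K\delta_{2K}$.
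So for $K\ge3$, every matrix with unit columns that meets the condition $\delta_{2K}<0.499$ of \cite{OMPR} has $\delta_{2K+1}<0.6$ and is covered by Theorem \ref{main}.

\section{Conclusions}
We have shown that the RIP threshold of SMP at order $2K+1$ is $(\sqrt5-1)/2$, and that below it the worst-case ratio of distortion to noise is exactly $C(\delta)$.
The upper bound holds for every sparsity level and every initial set, while the matching examples use the algorithm's own initialization on static channels.
The same one-step inequality gives an iteration count linear in $K$ and a condition for matching the oracle-LS estimate.
Optimality is meant uniformly in $K$, and the best constants for a fixed small $K$ remain open.

\end{document}
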